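# A uniform analytic representation of the exponential penalty trajectory in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x(r)$ minimize the exponential penalty $c'x+r\sum\exp[(A_ix-b_i)/r]$ of the program $\min\{c'x: Ax\le b\}$, where $A$ has full column rank and the dual has a strictly positive feasible point. We show that $x(r)=\hat x(r)+rF(z(r))$ for every $r>0$. Here $\hat x$ is a polygonal path, $z(r)$ is a vector of exponentials read off from that path, and $F$ belongs to a finite family of holomorphic functions which depends on $A$ alone. For a feasible program, this turns the expansion $x(r)=x^*+rd^*+\eta(r)$ of Cominetti and San Martín into a convergent series with an explicit range of validity. We find the exact order of the error: either $\eta\equiv0$, or $\eta(r)=re^{-\gamma/r}(v+o(1))$ with $v\ne0$ and an explicit exponent $\gamma$. We also prove their conjecture that the primal and dual trajectories are $C^\infty$ at $r=0$, without nondegeneracy assumptions.

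*AMS Subject Classification*: 90C05, 90C25, 90C31

*Keywords*: Linear programming; Exponential penalty; Entropic regularization; Convergent expansion; Uniform estimates

## 1. Introduction

The exponential penalty is a classical alternative to the logarithmic barrier. In its dual form, entropic regularization, it has become a standard tool for transportation and assignment problems, and this has renewed interest in the error that it introduces.

Consider the linear program and its penalized form

$$\text{(LP)}\quad \min_x\{c'x: Ax\le b\},\qquad\qquad (\mathrm P_r)\quad \min_x\ c'x+r\sum_{i=1}^m\exp[(A_ix-b_i)/r].$$

If $x(r)$ solves $(\mathrm P_r)$, the multipliers $\lambda_i(r)=\exp[(A_ix(r)-b_i)/r]$ solve

$$(\mathrm D_r)\quad \min_\lambda\Big\{b'\lambda+r\sum\lambda_i(\ln\lambda_i-1): A'\lambda+c=0,\ \lambda\ge0\Big\}.$$

For a program with a nonempty bounded optimal set, Cominetti and San Martín [5, Theorem 5.8] proved that

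$$x(r)=x^*+rd^*+\eta(r),\qquad \lambda(r)=\lambda^*+\nu(r),\tag{1}$$

where both errors are $o(e^{-\mu/r})$ for some $\mu>0$. Their theorem does not identify the best $\mu$, nor say how small $r$ must be for given $b$ and $c$. They conjectured that the trajectories are $C^\infty$ at $0$, and proved it when the primal and dual solutions are both unique.

Later quantitative work has mostly concerned $(\mathrm D_r)$. Weed [13] gave explicit exponential bounds for the objective value and for the distance from $\lambda(r)$ to the optimal face, and Müller, Çaycı and Montúfar [10] improved the exponent. These results do not estimate $\eta$. On the primal side, Abernethy, Schapire and Syed [1] studied how minimizers of a sum of exponentials approach a lexicographic optimum. They obtained a rate for the two smallest coordinates and showed that the others may converge arbitrarily slowly.

Closest to our subject is the work of Sharify, Gaubert and Grigori [12]. They deduced from the o-minimality theorem of [6] that, for an assignment problem, $\lambda(r)$ is a convergent generalized Dirichlet series for small $r$. Their argument can be adapted to any fixed linear program, and would give another route to smoothness at $0$. It supplies neither the exponents nor the range of convergence, and it gives no estimate uniform in the data.

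Our first aim is a form of (1) which is exact, holds for all $r>0$, and is uniform in both $b$ and $c$. Assuming that $A$ has full column rank and that the dual has a strictly positive feasible point, we prove in Theorem 4.3 that

$$x(r)=\hat x(r)+rF(z(r)).$$

The path $\hat x$ is polygonal and is defined by a combinatorial rule, and $z(r)$ lies in a unit cube of dimension less than $m$. The function $F$ is holomorphic within distance $e^{-5K}$ of the cube, where $K$ is an explicit condition number. The construction can be arranged so that $K$ is bounded in terms of $A$ alone and finitely many functions $F$ serve for all $b$, $c$ and $r$. As a consequence, an estimate of the type (1) holds on each of finitely many intervals which cover the whole trajectory.

Our second aim is to sharpen (1) itself, under the hypotheses of [5]. Theorem 5.4 gives a convergent series with explicit exponents, range and remainder. It also gives the exact exponent $\gamma$ of $\eta$, with a non-asymptotic bound at that exponent. This exponent can be far smaller than the dual one. For $N\times N$ assignment problems with integer costs, the dual exponent in [13] is at least $1/N$, whereas the least possible value of $\gamma$ is exactly $2^{1-N}$ for $N\ge3$.

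Section 2 contains a Lipschitz estimate with respect to the data. The path $\hat x$ is constructed in Section 3 and the functions $F$ in Section 4. Section 5 treats the behavior near $r=0$, and Section 6 proves the smoothness conjecture. Section 7 examines the size of the constants and of $\gamma$.

## 2. Dependence of the trajectories on the data

Let $A$ be an $m\times n$ matrix of rank $n\ge1$, with rows $A_i$, $i\in I:=\{1,\dots,m\}$. We always assume

$$\text{(S)}\qquad A'\lambda+c=0\ \text{ for some }\lambda>0.$$

The vector $b$ is arbitrary until Section 5. When (LP) is feasible, (S) is equivalent to the hypothesis of [5] that the optimal set is nonempty and bounded.

We write $\|\cdot\|$ for the maximum norm, real or complex, and for the induced matrix norm. Exponentials and logarithms of vectors are taken coordinatewise. A *basis* is a set $B\subset I$ of $n$ indices such that the submatrix $A_B$ is invertible. Put

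$$\chi:=\max_B\|AA_B^{-1}\|\ge1.$$

**Lemma 2.1.** *For every positive diagonal matrix $D$, the projection $\Pi_D:=A(A'DA)^{-1}A'D$ satisfies $\|\Pi_D\|\le\chi$.*

**Proof.** The weighted least-squares solution $(A'DA)^{-1}A'Dv$ is a convex combination of the basic solutions $A_B^{-1}v_B$, with weights proportional to $\det(A_B)^2\prod_{i\in B}D_{ii}$. This is a classical consequence of the Cauchy–Binet formula, see [4]. □

To obtain estimates uniform in $c$, we separate the different scales which $c$ may contain.

**Definition 1.** A *decomposition* of $c$ is an identity

$$-c=U\varepsilon=\sum_{l=1}^q\varepsilon_lu^l,\qquad 1\le q\le n,\quad \varepsilon_l>0,$$

such that, for each basis $B$, the $q$ vectors $(A_B')^{-1}u^l$ lie in a common closed orthant. The *trivial* decomposition has $q=1$, $u^1=-c$ and $\varepsilon_1=1$.

Consider the linear relations of minimal support among the rows of $A$ and at most one of the vectors $(u^l)'$. Let $\kappa\ge1$ be the largest ratio between the absolute values of nonzero coefficients in one such relation. This is a circuit imbalance in the sense of [7]. Our estimates are expressed through

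$$K:=\chi\ln(em\kappa)\ \ge\ \chi+\ln(m\kappa),\tag{2}$$

which depends on $A$ and $U$, but not on $b$ or $\varepsilon$.

**Lemma 2.2.** *There is a finite set $\mathcal U$, depending only on $A$, such that every $c$ has a decomposition with all $u^l\in\mathcal U$. If $A$ is integral with subdeterminants at most $\Delta$ in absolute value, then $\chi\le n\Delta$, and $\mathcal U$ can be chosen so that $\kappa\le n!\,\Delta^n$.*

**Proof.** As $B$ varies, the coordinates of $(A_B')^{-1}u$ give finitely many linear forms in $u$. Their kernels cut $\mathbb R^n$ into pointed polyhedral cones. Let $\mathcal U$ consist of $0$ and one generator of each extreme ray of these cones, and apply Carathéodory's theorem in a cone containing $-c$.

In the integral case the forms can be scaled to have integer coefficients bounded by $\Delta$. The generators can then be taken integral with entries bounded by $(n-1)!\Delta^{n-1}$. Appending one of them to $A$ gives subdeterminants bounded by $n!\Delta^n$, and both estimates follow from Cramer's rule. □

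From now on we fix an arbitrary decomposition of $c$. The next lemma is a form of the familiar additivity of polyhedra with compatible right-hand sides [9].

**Lemma 2.3.** *If $A'\lambda=U\theta$ with $\lambda\ge0$ and $\theta\ge0$, then*

$$\lambda=\lambda^0+\sum_{l:\,\theta_l>0}\theta_l\lambda^l,\qquad\text{where }\ \lambda^0,\lambda^l\ge0,\quad A'\lambda^0=0,\quad A'\lambda^l=u^l.$$

**Proof.** The vector $\lambda$ is a convex combination of basic feasible solutions plus a recession direction $\lambda^0$. A basic feasible solution equals $\sum_l\theta_l(A_B')^{-1}u^l$ on some basis $B$ and vanishes elsewhere. In each coordinate the terms of this sum have a common sign, so they are all nonnegative. □

Put $\hat I:=\{1,\dots,m+q\}$ and $A_{m+l}:=-(u^l)'$. The symbol $A$ still denotes the original matrix. The cone

$$\mathcal K:=\Big\{\mu\in\mathbb R^{m+q}_+:\sum_{i\in\hat I}\mu_iA_i=0\Big\}=\{(\lambda,\theta)\ge0: A'\lambda=U\theta\}$$

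has dimension at most $m+q-n\le m$. For $\beta\in\mathbb R^{m+q}$, let $X(\beta)$ be the solution $x$ of

$$\exp[(Ax,0)-\beta]\in\mathcal K.\tag{3}$$

To see that $X$ is well defined, put $\theta_l=e^{-\beta_{m+l}}$. Splitting the vector in (S) by Lemma 2.3 and rescaling its parts gives $\bar\lambda>0$ with $A'\bar\lambda=U\theta$. Then (3) is the stationarity condition for $\sum_{i\in I}[\exp(A_ix-\beta_i)-\bar\lambda_iA_ix]$. This function is coercive with positive definite Hessian, so $X$ is well defined and smooth.

Adding the same constant to all coordinates of $\beta$ does not change $X(\beta)$, and $X(\beta+(Ay,0))=X(\beta)+y$. The primal trajectory is

$$x(r)=rX(\beta(r)/r),\qquad \beta(r):=(b,-r\ln\varepsilon).\tag{4}$$

**Proposition 2.4.** *For all $\beta,\tilde\beta$ we have $\|A(X(\beta)-X(\tilde\beta))\|\le2\chi\|\beta-\tilde\beta\|$.*

**Proof.** Let $(\lambda,\theta)$ be the vector in (3) and $D=\operatorname{diag}(\lambda)$. Differentiating in a direction $(\dot b,\delta)$ gives

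$$A'D(A\dot x-\dot b)=-\sum_l\delta_l\theta_lu^l=-A'Dv,\qquad v:=D^{-1}\sum_l\delta_l\theta_l\lambda^l,$$

with $\lambda^l$ as in Lemma 2.3. Since $\sum_l\theta_l\lambda^l\le\lambda$, we have $\|v\|\le\|\delta\|$. Hence $A\dot x=\Pi_D(\dot b-v)$ has norm at most $\chi(\|\dot b\|+\|\delta\|)$. Integrate along the segment from $\beta$ to $\tilde\beta$. □

## 3. The skeleton of the primal trajectory

A *support* is a set $\{i:\mu_i>0\}$ with $\mu\in\mathcal K$. The empty set is a support, and so is any union of supports.

**Definition 2.** A vector $\sigma\in\mathbb R^{m+q}$ is *balanced* if $\{i:\sigma_i\le t\}$ is a support for every real $t$.

This condition is modeled on Kohlberg's criterion for the nucleolus [8]. The balanced vectors form the positive Bergman fan [3] of the extended family of rows.

Whether $\sigma$ is balanced depends only on the ordering of its coordinates. Moreover, a limit of balanced vectors is balanced. Indeed, given $t$, choose $t'>t$ so that the limit has no coordinate in $(t,t']$. Its sublevel set at $t$ is then the sublevel set at $t'$ of all nearby vectors.

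**Lemma 3.1.** *For every strictly positive $\mu\in\mathcal K$ there is a balanced $\sigma$ with $\|\sigma+\ln\mu\|\le\frac12\ln(m\kappa)$.*

**Proof.** Write $\mu=\sum_a\omega_a\mu^a$ with at most $m$ terms, where $\omega_a>0$ and each $\mu^a$ generates an extreme ray of $\mathcal K$. Such a generator is a relation of minimal support. By Lemma 2.3 it involves at most one $u^l$, so we may scale it to have its nonzero coordinates in $[1,\kappa]$.

Put $\hat\mu_i:=\max\{\omega_a:\mu_i^a>0\}$. Then $\hat\mu\le\mu\le m\kappa\hat\mu$, and every set $\{i:\hat\mu_i\ge t\}$ is a union of supports. Take $\sigma_i=-\ln\hat\mu_i-\frac12\ln(m\kappa)$. □

**Proposition 3.2.** *For each $\beta$ there is exactly one point $Z(\beta)$ such that $\beta-(AZ(\beta),0)$ is balanced. The map $Z$ is positively homogeneous, obeys the Lipschitz bound of Proposition 2.4, and satisfies*

$$\|A(X(\beta)-Z(\beta))\|\le K.\tag{5}$$

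**Proof.** We begin with uniqueness. Suppose that $\sigma$ and $\tilde\sigma$ are balanced and $\sigma-\tilde\sigma=(Ay,0)\ne0$. Let $t$ be the least value taken by either vector on the indices where they differ. By symmetry we may assume $t=\sigma_{i_0}<\tilde\sigma_{i_0}$. For $i\in I$ we then have

$$A_iy\le0\ \text{ if }\sigma_i\le t,\qquad A_iy\ge0\ \text{ if }\tilde\sigma_i\le t,\qquad A_{i_0}y<0.\tag{6}$$

Every nonzero vector of a subspace is a sum of vectors of minimal support in that subspace, whose nonzero coordinates have the same signs as its own [11]. We may therefore replace $y$ by a vector which still satisfies (6) and for which $Ay$ has minimal support in the range of $A$. The rows of $A$ annihilating this $y$ span a hyperplane, so $y$ is a multiple of a column of some $A_B^{-1}$. By Definition 1, the numbers $y'u^l$ are all nonnegative or all nonpositive.

Take $(\lambda,\theta)$ and $(\tilde\lambda,\tilde\theta)$ in $\mathcal K$ with supports $\{\sigma\le t\}$ and $\{\tilde\sigma\le t\}$. By (6),

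$$y'U\theta=\lambda'Ay<0,\qquad y'U\tilde\theta=\tilde\lambda'Ay\ge0.$$

This is impossible, because $\theta$ and $\tilde\theta$ have the same support.

For existence, let $x_r=rX(\beta/r)$. These points stay bounded as $r\downarrow0$, by Proposition 2.4. By (3) and Lemma 3.1, the vector $\beta-(Ax_r,0)$ is within $\frac r2\ln(m\kappa)$ of a balanced vector. Every accumulation point thus has the required property, and uniqueness gives $Z(\beta)=\lim_{r\downarrow0}rX(\beta/r)$. Homogeneity and the Lipschitz bound follow.

Finally, let $\mu=\exp[(AX(\beta),0)-\beta]$ and take $\sigma$ from Lemma 3.1. Then $Z(-\ln\mu)=Z(\beta)-X(\beta)$ and $Z(\sigma)=0$. The Lipschitz bound gives (5). □

**Definition 3.** The *skeleton* of the trajectory is $\hat x(r):=Z(\beta(r))$, for $r\ge0$. Its *slack* is the balanced vector

$$\sigma(r):=(b-A\hat x(r),\,-r\ln\varepsilon).$$

The balanced vectors form a finite union of polyhedral cones. The graph of $\hat x$ is therefore a finite union of convex polyhedra, so $\hat x$ is continuous and piecewise affine with finitely many pieces. Its role is similar to that of the tropical central path for the logarithmic barrier [2]. From (4) and (5),

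$$\|A(x(r)-\hat x(r))\|\le Kr\qquad\text{for all }r>0.\tag{7}$$

**Remark.** For the program $\min\{-\varepsilon x:-1\le x\le0\}$ with $0<\varepsilon<1$ and $u^1=1$, one finds $\hat x(r)=\max\{r\ln\varepsilon,-\frac12\}$. When $\varepsilon$ is small, the line $x^*+rd^*=r\ln\varepsilon$ describes only a short initial part of the trajectory. The estimate (7) holds throughout, with a constant independent of $\varepsilon$.

## 4. Analytic representation of the trajectories

A *flag* is a strictly increasing chain $V_0\subset\dots\subset V_p=\hat I$ of nonempty supports. It defines a chain of nonzero faces of $\mathcal K$, so that $p<m+q-n\le m$. A balanced vector with distinct values $\tau_0<\dots<\tau_p$ has the flag $V_j=\{i:\sigma_i\le\tau_j\}$.

Fix a flag, and let $\ell(i)$ be the first $j$ with $i\in V_j$. Choose a basis $B$ such that, for every $j$, the rows in $B\cap V_j$ span those in $I\cap V_j$. By Lemma 2.3 they span all the rows in $V_j$. Thus, for $i\in\hat I$,

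$$A_i=\sum_{h\in B}T_{ih}A_h,\qquad T_{ih}=0\ \text{ if }\ell(h)>\ell(i).\tag{8}$$

We have $|T_{ih}|\le\kappa$, and also $|T_{ih}|\le\chi$ when $i\in I$.

For $z\in\mathbb C^p$ write $z^{(l,j]}:=z_{l+1}\cdots z_j$, an empty product being $1$. Define

$$G_h(d,z):=\sum_{i\in\hat I:\ \ell(i)\ge\ell(h)}T_{ih}\,z^{(\ell(h),\ell(i)]}\exp[(Ad,0)_i],\qquad h\in B.$$

For real $z>0$ put $\sigma^z_i:=-\ln z^{(0,\ell(i)]}$ and $\mu=\exp[(Ad,0)-\sigma^z]$. Then $z^{(0,\ell(h)]}G_h$ is the coefficient of $A_h$ in $\sum_i\mu_iA_i$. Hence, for real $d$ and $z>0$,

$$G(d,z)=0\iff d=X(\sigma^z).\tag{9}$$

The advantage of $G$ is that its Jacobian stays invertible when some of the $z_j$ vanish. That Jacobian is $H:=\partial_dG=WA$, where $W$ is the $n\times m$ matrix whose entry $W_{hi}$ is the term of index $i\in I$ in $G_h$, or $0$ if there is no such term.

**Lemma 4.1.** *Let $z\in[0,1]^p$ and let $d$ be real with $\|Ad\|\le K$. Then $H$ is invertible, and*

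$$\|AH^{-1}W\|\le\chi,\qquad \|AH^{-1}\|\le\chi e^K.$$

**Proof.** Suppose first that $z>0$. Then $W=\Lambda^{-1}(A_B')^{-1}A'D$, where $\Lambda=\operatorname{diag}(z^{(0,\ell(h)]})$ and $D=\operatorname{diag}(z^{(0,\ell(i)]}e^{A_id})$. So $H$ is invertible and $AH^{-1}W=\Pi_D$, which gives the first bound. The columns of $W$ indexed by $B$ form the matrix $\operatorname{diag}(e^{A_hd})$, so the first bound implies the second.

In particular, $H^{-1}$ is bounded for $z\in(0,1]^p$. Invertibility and both bounds extend to the closed cube by continuity. □

**Proposition 4.2.** *Let $\rho:=e^{-5K}$. There is a holomorphic function $F$ on $\{z\in\mathbb C^p:\operatorname{dist}(z,[0,1]^p)<\rho\}$ such that $F(z)=X(\sigma^z)$ on $(0,1]^p$. For $\bar z\in[0,1]^p$ and $\|z-\bar z\|<\rho$ it satisfies*

$$\|AF(\bar z)\|\le K,\qquad \|A(F(z)-F(\bar z))\|\le1.\tag{10}$$

**Proof.** For $z\in(0,1]^p$ the vector $\sigma^z$ is balanced, so $\|AX(\sigma^z)\|\le K$ by (5). This settles the case $p=0$, and we may assume $m\ge2$. By (9) and compactness, for each $\bar z\in[0,1]^p$ there is a real $\bar d$ with $G(\bar d,\bar z)=0$ and $\|A\bar d\|\le K$. Evaluate $W$ and $H$ at this point, and put $\Pi=AH^{-1}W$.

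Writing $v=Ay$, we have

$$G(\bar d+y,z)=W(e^v-1)+R(v,z),$$

where

$$R_h(v,z):=\sum_{\ell(i)\ge\ell(h)}T_{ih}\big(z^{(\ell(h),\ell(i)]}-\bar z^{(\ell(h),\ell(i)]}\big)\exp[(A\bar d+v,0)_i].$$

The last expression is defined for all $v\in\mathbb C^m$. For $\|z-\bar z\|<\rho$, consider the map

$$\Phi_z(v):=-\Pi(e^v-1-v)-AH^{-1}R(v,z)$$

on the ball $\|v\|\le\delta:=1/(4\chi)$.

For complex $|t|\le\frac14$ we have $|e^t|\le\frac43$, $|e^t-1|\le\frac43|t|$ and $|e^t-1-t|\le|t|^2$. Each $R_h$ has at most $2m$ terms, and each difference of monomials is at most $(1+\rho)^p-1\le2m\rho$ in modulus. Therefore $\|R\|$ and $\|\partial_vR\|$ are at most $\frac{16}3m^2\kappa e^K\rho$. By (2) and $m\ge2$,

$$e^{3K}\ge e^{3\chi}m^3\kappa^3\ge40\chi^2m^2\kappa.$$

Lemma 4.1 now shows that $AH^{-1}R$ and its derivative in $v$ have norm at most $\frac{16}3m^2\kappa\chi e^{-3K}\le\frac23\delta$. It follows that

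$$\|\Phi_z(v)\|\le\chi\delta^2+\tfrac23\delta<\delta,\qquad \|\partial_v\Phi_z(v)\|\le\tfrac43\chi\delta+\tfrac23\delta\le\tfrac12.$$

The iterates of $\Phi_z$ starting from $0$ thus converge, uniformly in $z$, to a fixed point $v(z)$. It is holomorphic in $z$, real for real $z$, and zero at $\bar z$.

The fixed point lies in the range of $A$, say $v(z)=Ay(z)$, and so $\Pi v=v$. The fixed point equation becomes $AH^{-1}G(\bar d+y(z),z)=0$. Hence $\bar d+y(z)$ is a zero of $G(\cdot,z)$, and by (9) it equals $X(\sigma^z)$ for real $z>0$.

If two of these polydiscs meet, their intersection is convex and contains a nonempty open subset of $(0,\infty)^p$. The two local solutions agree on that subset, and hence on the intersection. Together the local solutions define $F$, and (10) holds by construction. □

By (10) and Cauchy's inequality, the derivative of $AF$ has norm at most $1/\rho$ on the cube. Thus

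$$\|A(F(z)-F(\bar z))\|\le e^{5K}\|z-\bar z\|\qquad\text{for }z,\bar z\in[0,1]^p.\tag{11}$$

We can now state the global representation.

**Theorem 4.3.** *Assume* (S) *and fix a decomposition $-c=U\varepsilon$. Let $b\in\mathbb R^m$ and $r>0$. Let $\tau_0(r)<\dots<\tau_p(r)$ be the distinct values of $\sigma(r)$, and let $F$ be the function which Proposition 4.2 attaches to its flag. Then*

$$x(r)=\hat x(r)+rF(z(r)),\qquad \lambda_i(r)=\exp[-\sigma_i(r)/r+A_iF(z(r))],\tag{12}$$

*where $z_j(r)=\exp[-(\tau_j(r)-\tau_{j-1}(r))/r]$.*

*The function $F$ depends only on $A$, $U$ and the flag. With the decompositions of Lemma 2.2, $K$ is bounded in terms of $A$ alone, and a finite family of functions $F$ serves for all $b$, all $r>0$ and all $c$ satisfying* (S).

**Proof.** By (4), $x(r)=\hat x(r)+rX(\sigma(r)/r)$. The vectors $\sigma(r)/r$ and $\sigma^{z(r)}$ differ by a constant, so $X(\sigma(r)/r)=F(z(r))$. The map $X$ depends only on $A$ and $U$. Finally, there are finitely many matrices $U$ with at most $n$ columns in $\mathcal U$, and each has finitely many flags. □

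For a totally unimodular $A$, for example, Lemma 2.2 gives $K\le n\ln(em\,n!)$ for all real $b$ and $c$ as above.

Choose $0=r_0<r_1<\dots<r_L=\infty$ so that, on each interval $(r_a,r_{a+1})$, the skeleton is affine and the flag of $\sigma(r)$ is constant. We take $r_1$ as large as possible, and read $1/0=\infty$ and $1/\infty=0$. On such an interval,

$$\tau_j(r)-\tau_{j-1}(r)=\alpha_j+r\tilde\alpha_j.$$

The coordinate $z_j(r)$ is constant when $\alpha_j=0$. Let $\bar z$ be obtained from $z(r)$ by keeping these coordinates and replacing the others by $0$.

**Corollary 4.4.** *On $(r_a,r_{a+1})$ write $\hat x(r)+rF(\bar z)=x^a+rd^a$, and let $\alpha$ be the least nonzero $|\alpha_j|$. Then*

$$\|A(x(r)-x^a-rd^a)\|\le r\exp\Big[5K-\alpha\min\Big\{\frac1r-\frac1{r_{a+1}},\ \frac1{r_a}-\frac1r\Big\}\Big].$$

*If all the $\alpha_j$ vanish, the left side is zero.*

**Proof.** The function $\ln z_j(r)$ is affine in $1/r$ with slope $-\alpha_j$, and it is negative on the interval. So $z_j(r)\le\exp[-\alpha_j(1/r-1/r_{a+1})]$ if $\alpha_j>0$, and $z_j(r)\le\exp[-|\alpha_j|(1/r_a-1/r)]$ if $\alpha_j<0$. The second case cannot occur for $a=0$. Now use (11) and (12). □

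## 5. Complete expansion and exact rates near zero

From now on (LP) is feasible, with optimal set $S_0$. By (7), $\hat x(0)=\lim_{r\downarrow0}x(r)$. This limit is the *centroid* $x^*$ of $S_0$ [5, Proposition 3.2].

Let $0=t_0<t_1<\dots<t_k$ be the distinct values of $\sigma^*:=\sigma(0)=(b-Ax^*,0)$. As in [5], put

$$J_j:=\{i\in I:\sigma_i^*=t_j\},\qquad I_j:=J_0\cup\dots\cup J_j,\qquad E_j:=\operatorname{span}\{A_i:i\in I_j\},$$

and let $E_{-1}:=\{0\}$. If $k=0$, then $b=Ax^*$, and (4) shows that both errors in (1) vanish. We therefore assume $k\ge1$, and set

$$g_j:=t_j-t_{j-1},\qquad g:=\min_jg_j.$$

We shall work on the first interval $(0,r_1)$, whose length is controlled by

$$1/r_1\le4\chi\|\ln\varepsilon\|/g.\tag{13}$$

Indeed, Proposition 3.2 gives $\|\sigma(r)-\sigma^*\|\le2\chi r\|\ln\varepsilon\|$. If this is less than $g/2$, every strict inequality between coordinates of $\sigma^*$ persists in $\sigma(r)$. For $0<s\le1$, the vector $(1-s)\sigma^*+s\sigma(r)$ is then ordered like $\sigma(r)$. It is therefore balanced, and equals $\sigma(sr)$ by uniqueness. Hence $r\le r_1$, which proves (13).

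On $(0,r_1)$ the nonzero $\alpha_j$ are exactly $g_1,\dots,g_k$. The nonconstant coordinates of $z(r)$ are thus the numbers

$$\zeta_j(r):=\exp[-g_j(1/r-1/r_1)],\qquad j=1,\dots,k,$$

multiplied by constants in $(0,1]$. By Corollary 4.4, the line $\hat x(r)+rF(\bar z)$ is the line $x^*+rd^*$ of (1). Writing $d(r):=(x(r)-x^*)/r$, we obtain

$$\eta(r)/r=d(r)-d^*=F(z(r))-F(\bar z),\qquad 0<r<r_1.\tag{14}$$

**Proposition 5.1.** *Let $\omega(r):=\exp[5K-g(1/r-1/r_1)]$. There are vectors $d_a$, $a\in\mathbb N^k$, with $d_0=d^*$, such that*

$$x(r)=x^*+r\sum_{a\in\mathbb N^k}d_a\,e^{-(a_1g_1+\dots+a_kg_k)/r}\tag{15}$$

*converges absolutely whenever $\omega(r)<1$. If $x^{[N]}(r)$ is obtained by keeping the terms with $a_1+\dots+a_k\le N$, then*

$$\|A(x(r)-x^{[N]}(r))\|\le r\,\frac{\omega(r)^{N+1}}{1-\omega(r)}.\tag{16}$$

*On the same range, $\lambda(r)$ is an absolutely convergent power series in $e^{-g_1/r},\dots,e^{-g_k/r}$.*

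**Proof.** By (14) and Proposition 4.2, $A(d(r)-d^*)$ is the value at $\zeta(r)$ of a function which is holomorphic on $\|\zeta\|<\rho$, bounded there by $1$, and zero at the origin. Its Taylor series converges absolutely on this polydisc. By Cauchy's inequality on complex lines through $0$, its homogeneous part of degree $N$ has norm at most $(\|\zeta\|/\rho)^N$. Since $\|\zeta(r)\|/\rho=\omega(r)$, we get (15) and (16).

The last assertion follows from $\lambda_i(r)=e^{-(g_1+\dots+g_j)/r}e^{A_id(r)}$ for $i\in J_j$. □

The first terms of (15) may vanish, so $g$ need not be the exponent of $\eta$. To find that exponent, put

$$w_j:=\sum_{i\in J_j}e^{A_id^*}A_i,\qquad \gamma:=\min\{t_j-t_l:\ 0\le l<j\le k,\ w_j\notin E_{l-1}\},\tag{17}$$

with $\gamma=\infty$ if the set is empty. Clearly $\gamma\ge g$, and $\gamma$ does not depend on the decomposition.

**Proposition 5.2.** *We have $w_j\in E_{j-1}$ for $j\ge1$. If $\gamma=\infty$, then $\eta\equiv0$. Otherwise $\eta(r)=re^{-\gamma/r}(v+o(1))$ as $r\downarrow0$ for some $v\ne0$, and*

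$$\|A\eta(r)\|\le r\exp[4K-\gamma(1/r-1/r_1)]\qquad\text{for }0<r<r_1.\tag{18}$$

**Proof.** Use the basis $B$ attached to the flag on $(0,r_1)$. By (8), $T_{ih}\ne0$ implies $\sigma_h(r)\le\sigma_i(r)$ on that interval, and hence $\sigma_h^*\le\sigma_i^*$. The rows in $B\cap I_j$ therefore form a basis of $E_j$. Applied to the indices $i>m$, the same observation gives $c'\in E_0$. Write

$$c'=\sum_{h\in B}\bar c_hA_h,\qquad w_j=\sum_{h\in B}w_{jh}A_h.$$

For $h\in B\cap J_l$, the coefficient of $A_h$ in the stationarity condition for $(\mathrm P_r)$ is

$$\bar c_h+\sum_{j\ge l}e^{-t_j/r}\sum_{i\in J_j}T_{ih}e^{A_id(r)}=0,\tag{19}$$

where $\bar c_h=0$ if $l\ge1$. Multiplying by $e^{t_l/r}$ and letting $r\downarrow0$ gives $\bar c_h+w_{lh}=0$. In particular, $w_j\in E_{j-1}$ for $j\ge1$.

We next measure how far the line $x^*+rd^*$ is from stationarity. Its multipliers are $\bar\lambda_i(r):=\exp(A_id^*-\sigma_i^*/r)$. For $h\in B\cap J_l$, the coefficient of $A_h$ in $c'+\sum_{i\in I}\bar\lambda_i(r)A_i$ equals $\bar\lambda_h(r)\xi_h(r)$, where

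$$\xi_h(r):=\sum_{j>l}\ \sum_{i\in J_j}T_{ih}\frac{\bar\lambda_i(r)}{\bar\lambda_h(r)}=e^{-A_hd^*}\sum_{j>l}w_{jh}\,e^{-(t_j-t_l)/r}.\tag{20}$$

Set $\xi_i=0$ for $i\in I\setminus B$. By (17), $\gamma$ is the least exponent which occurs with a nonzero coefficient on the right of (20), for some $h$. If $\gamma=\infty$, the line is stationary for every $r$, and $\eta\equiv0$.

Suppose that $\gamma<\infty$. For fixed $h$ the exponents in (20) are distinct, so $e^{\gamma/r}\xi(r)$ tends to a nonzero vector. On $(0,r_1)$ we have

$$\bar\lambda_i(r)=\exp[-\sigma_i(r)/r+A_iF(\bar z)],\tag{21}$$

and consequently $G_h(F(\bar z),z(r))=e^{A_hF(\bar z)}\xi_h(r)$. Let $H$ be the Jacobian at $(F(\bar z),\bar z)$, which is invertible by Lemma 4.1. By (14),

$$0=G(F(z(r)),z(r))=G(F(\bar z),z(r))+(H+o(1))(d(r)-d^*).$$

Thus $e^{\gamma/r}(d(r)-d^*)$ has a nonzero limit $v$.

It remains to prove (18). By (21) and (10), $\bar\lambda_i(r)/\bar\lambda_h(r)\le e^{2K}$ on $(0,r_1)$ whenever $T_{ih}\neq0$. The term of index $j$ in (20) is therefore bounded by $|J_j|\chi e^{2K}$ on this interval. That term is either zero or a pure exponential in $1/r$ with exponent at least $\gamma$. Comparing with its limit at $r_1$, we obtain

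$$\|\xi(r)\|\le m\chi e^{2K}e^{-\gamma(1/r-1/r_1)}.\tag{22}$$

If $\|\xi\|\le\frac12$, the vector with coordinates $\bar\lambda_i(1-\xi_i)$ is positive and dual feasible. By (3), this means that

$$x^*/r+d^*=X\big(\beta(r)/r-(\ln(1-\xi),0)\big).$$

Proposition 2.4 then gives $\|A(d(r)-d^*)\|\le4\chi\|\xi\|\le4K\|\xi\|$. If $\|\xi\|>\frac12$, then (14) and (10) give $\|A(d(r)-d^*)\|\le2K\le4K\|\xi\|$ as well. Finally, $K\le e^{K-1}$, and $m\chi\le e^{K-1}$ by (2), so that $4Km\chi\le e^{2K}$. Together with (22) this proves (18). □

The dual exponent is easier to identify.

**Proposition 5.3.** *As $r\downarrow0$, $\nu(r)=e^{-t_1/r}(\tilde v+o(1))$ for some $\tilde v\ne0$.*

**Proof.** For $i\notin I_0$ we have $\nu_i(r)=e^{A_id(r)-\sigma_i^*/r}$. So $e^{t_1/r}\nu_i(r)$ converges, and the limit is positive for $i\in J_1$. For $h\in B\cap I_0$, equation (19) gives

$$\sum_{i\in I_0}T_{ih}\big(e^{A_id(r)}-e^{A_id^*}\big)=-e^{-t_1/r}(w_{1h}+o(1)).$$

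The left sides depend only on the variables $A_hd(r)$, $h\in B\cap I_0$, and their Jacobian in these variables is positive definite. Hence $e^{t_1/r}A_i(d(r)-d^*)$ converges for $i\in I_0$, and so does $e^{t_1/r}\nu_i(r)$. □

The three propositions combine into the following strengthening of [5, Theorem 5.8].

**Theorem 5.4.** *Let* (LP) *be feasible, assume* (S), *and suppose that $Ax^*\ne b$. Fix a decomposition of $c$, with constant $K$ and first breakpoint $r_1$.*

(a) *For $1/r>1/r_1+5K/g$, both $(x(r)-x^*)/r$ and $\lambda(r)$ are absolutely convergent power series in $e^{-g_1/r},\dots,e^{-g_k/r}$. The primal remainder satisfies* (16).

(b) *Let $\gamma$ be given by* (17). *If $\gamma=\infty$, then $\eta\equiv0$. Otherwise $e^{\gamma/r}\eta(r)/r$ has a nonzero limit as $r\downarrow0$, and* (18) *holds on $(0,r_1)$.*

(c) *The vector $e^{t_1/r}\nu(r)$ has a nonzero limit as $r\downarrow0$.*

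**Remark.** Two choices of decomposition are useful. With those of Lemma 2.2, $K$ is bounded independently of $b$ and $c$. With the trivial one, $K$ depends on $A$ and $c$, but $\hat x\equiv x^*$ and $r_1=\infty$. Then (18) holds for every $r>0$, and (12) reads

$$x(r)=x^*+rF(e^{-g_1/r},\dots,e^{-g_k/r}),\qquad k\le m-n.$$

The expansions at $r=0$ and $r=\infty$ in [5, Theorems 5.8 and 7.3] thus come from the Taylor series of one function at two opposite corners of the cube.

## 6. Differentiability of all orders

We now answer the question left open in [5, Section 6].

**Theorem 6.1.** *Let* (LP) *be feasible and assume* (S). *Then $x(r)$ and $\lambda(r)$ are $C^\infty$ on $[0,\infty)$, with $x^{(N)}(0)=0$ for $N\ge2$ and $\lambda^{(N)}(0)=0$ for $N\ge1$. If $k\ge1$, there are $M,\bar r>0$ such that*

$$\|\eta^{(N)}(r)\|,\ \|\nu^{(N)}(r)\|\le M(3/g)^N(N!)^2\qquad(0\le r\le\bar r,\ N\ge0).$$

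*In this case no bound $M^{N+1}(N!)^s$ with $s<2$ holds near $0$ for the derivatives of $\nu$, nor for those of $\eta$ unless $\eta\equiv0$.*

**Proof.** Only the point $r=0$ and the case $k\ge1$ need attention. On the complex disc $|\varrho-r|\le r/2$ we have $\operatorname{Re}(1/\varrho)\ge2/(3r)$. For small $r$, the series of Proposition 5.1 therefore extend $\eta$ and $\nu$ holomorphically to this disc, where they are bounded by $Me^{-2g/(3r)}$. Cauchy's inequality bounds their $N$th derivatives at $r$ by

$$M\,N!\,(2/r)^Ne^{-2g/(3r)}.$$

This tends to $0$ with $r$, which proves smoothness and gives the derivatives at $0$. The uniform bound follows from $t^Ne^{-t}\le N!$ with $t=2g/(3r)$.

Suppose that $f=\eta$ or $f=\nu$ satisfies a bound of order $s$, where we may assume $1<s<2$. Taylor's formula gives $\|f(r)\|\le M(MrN^{s-1})^N$. Choosing $N=\lfloor(eMr)^{-1/(s-1)}\rfloor$ yields $\|f(r)\|\le Me^{-N}$, which is $o(e^{-\mu/r})$ for every $\mu>0$. By Theorem 5.4, this forces $f=\eta\equiv0$. □

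## 7. Size of the constants and of the exponent

We first show that the exponential dependence on $K$ is necessary.

**Proposition 7.1.** *For every $a\ge1$ and $m\ge2$ there is a feasible program satisfying* (S) *for which the trivial decomposition has $\chi=\kappa=a$, $g=\gamma=1$, and the following properties, where $K_0:=a\ln(m-1)$.*

(a) *As $r\downarrow0$, $\|A(x(r)-\hat x(r))\|/r\to K_0$ and $e^{\gamma/r}\|A\eta(r)\|/r\to a^2e^{K_0}$.*

(b) *The series* (15) *diverges for $1/r<K_0/g$.*

**Proof.** Take $n=1$, $A=(1,\dots,1,-a)'$, $b=(0,\dots,0,1)'$ and $c=-1$. Then $x^*=0$, and with $z=e^{-1/r}$ the stationarity condition is $(m-1)e^d-aze^{-ad}=1$. Thus $d^*=-\ln(m-1)$, and $y=d(r)-d^*$ satisfies

$$e^{ay}(e^y-1)=ae^{K_0}z.$$

This gives (a). If the Taylor series of $y$ in $z$ had radius greater than $e^{-K_0}$, its sum at $z=-e^{-K_0}$ would be a real solution of $e^{ay}(e^y-1)=-a$. The left side exceeds $-1$ for all real $y$, which proves (b). □

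For fixed $a$ we have $K_0/K\to1$ as $m\to\infty$. So (7) is asymptotically exact, and the factors $4$ and $5$ in (18) and Theorem 5.4(a) cannot be replaced by numbers less than $1$. We have not determined their best values.

We turn to the size of $\gamma$ in combinatorial problems.

**Theorem 7.2.** *Let* (LP) *be feasible and assume* (S). *If $A$ is totally unimodular and $b$ is integral, then $\gamma\ge2^{-\dim S_0}$. In particular, $\gamma\ge2^{1-N}$ for $N\times N$ assignment problems with integer costs. For every $N\ge3$, equality holds for an assignment problem with costs in $\{0,1,2\}$ whose dual exponent is $t_1=\frac12$.*

**Proof.** Let $n_j=\dim E_j-\dim E_{j-1}$ for $j\ge1$. Since $w_j\in E_{j-1}$, some nonempty set $C_j\subset J_j$ of rows has a combination with positive coefficients in $E_{j-1}$. Take $C_j$ minimal. The images of these rows in $E_j/E_{j-1}$ are then minimally dependent, so $|C_j|\le n_j+1\le2^{n_j}$.

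With $B$ as in the proof of Proposition 5.2, the rows in $C_j\cup(B\cap I_{j-1})$ satisfy a relation $\sum\mu_iA_i=0$ which is unique up to a factor. By total unimodularity we may take $\mu_i\in\{0,\pm1\}$, with $\mu_i=1$ on $C_j$. The number $\sum\mu_i\sigma_i^*=\sum\mu_ib_i$ is an integer. Hence $|C_j|t_j$ is an integer combination of $1,t_1,\dots,t_{j-1}$.

By induction, all the $t_j$ have the common denominator $\prod_j|C_j|\le2^{n-\dim E_0}$. Since $c'\in E_0$, and $I_0$ is the set of constraints active on all of $S_0$ [5, Section 3], we have $n-\dim E_0=\dim S_0$. Therefore $\gamma\ge g\ge2^{-\dim S_0}$.

The assignment problem with costs $b_{ij}$ is the dual of

$$\min\Big\{\sum_j\psi_j-\sum_i\varphi_i:\ \varphi_i-\psi_j\le b_{ij},\ 1\le i,j\le N\Big\},$$

where $\psi_1$ is fixed at $0$. Here $n=2N-1$, the matrix is totally unimodular, and the dual feasible points are the doubly stochastic matrices. The set $I_0$ contains the $N$ independent rows of an optimal permutation, so $\dim S_0\le N-1$.

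To obtain equality, take

$$b_{ii}=0,\qquad b_{12}=0,\qquad b_{j,j+1}=1\ \ (2\le j<N),\qquad b_{j1}=1\ \ (2\le j\le N),$$

and let all other costs be $2$. Consider the point with $\varphi_1=\psi_1=0$ and $\varphi_j=\psi_j=2^{1-j}$ for $j\ge2$. Its slack is $0$ on the diagonal. It is $1-2^{-j}$ on the pairs $(j,j+1)$ and $(j+1,1)$ for $1\le j<N$, and at least $\frac32$ elsewhere.

Regard the pairs as arcs of a directed graph. Each nonempty sublevel set of the slack contains the diagonal, and each of its arcs lies on a directed cycle within the set. It is thus a union of permutations, and hence the support of a doubly stochastic matrix. By Proposition 3.2 with the trivial decomposition, our point is $x^*$. Consequently

$$t_j=1-2^{-j},\qquad J_j=\{(j,j+1),(j+1,1)\}\qquad(1\le j<N).$$

Let $y$ be the direction with $\varphi_{N-1}=\psi_{N-1}=1$ and all other coordinates zero. Every row in $I_{N-3}$ annihilates $y$. The two rows in $J_{N-1}$ take the values $1$ and $0$ on $y$, so $w_{N-1}y>0$. Hence $w_{N-1}\notin E_{N-3}$, and (17) gives $\gamma\le t_{N-1}-t_{N-2}=2^{1-N}$. □

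**Remark.** In this example $\lambda(r)$ converges like $e^{-1/(2r)}$ for every $N$, while the exponent of $\eta$ is exponentially small in $N$. The inverse polynomial exponent which [13] provides for $(\mathrm D_r)$ therefore has no counterpart for the primal expansion.
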